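# A Width Lower Bound for Truth-Preserving Graphical Inference in Qualitative Probabilistic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Node reduction and link reversal can miss influences that a qualitative probabilistic network (QPN) entails. Wellman suggested looking for better operators and richer qualitative relations. This paper shows that even together they cannot make inference complete, provided that operators are truth-preserving, add no variables, and change the graph by a bounded amount. Each node may carry an arbitrary set of probability tables. A step is charged only for its *width*, the number of nodes needed to cover the links it reverses or deletes. There is a binary QPN with $5n$ nodes, bounded degree, bounded treewidth, and only positive links, in which an entailed positive influence requires a step of width at least $n-2$. Narrower derivations give no nontrivial lower bound on that influence. For binary QPNs of unrestricted degree and $\kappa\ge3$ conditioning variables, the worst-case width lies between $\kappa-4$ and $\kappa+1$. It remains at least $\kappa-9b+5$ when tables may be constrained jointly in disjoint blocks of at most $b$.

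## 1 Graphical Inference and Its Extensions

A QPN describes a family of distributions by attaching signs to the links of a belief network. Wellman [14] answers queries about this family by adapting Shachter's reductions and reversals [13]: the network is rewritten until the target depends directly on the conditioning variables. The rewriting loses information, and he identifies situations in which every sequence of these operations ends in ambiguity [14, Propositions 7.9 and 7.10]. His closing section proposes studying macro-operators, new operators, and extensions of the representation.

Many extensions have since appeared, including product synergies [15], context-specific signs [12], and graded strengths [11]. The negative results I know of each concern a particular formalism. Fertig and Breese [6] show that interval constraints are not closed under the two operations, although their update rules are optimal among interval rules. Inference is computationally hard in semi-qualitative networks [3] and in networks with influence intervals [9]. None of this excludes a better language, equipped with better local operators, that recovers every influence entailed by an ordinary QPN.

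The results below exclude it, for operators that preserve truth and add no variables. They rest on no complexity assumption and place no limit on the length of a derivation. The obstacle is that suitable intermediate networks do not exist. In our main example, any network that follows from the premises and still supports the conclusion has either all of $n$ designated links or at most two of them.

Throughout, variables take the values 0 and 1. This is also the setting in which reversal preserves the sign of a link; Carter [2] shows that it need not do so for larger domains.

## 2 Local Networks and Their Transformations

Signs, synergies, intervals, and strengths relative to a fixed threshold all restrict the conditional probability table of a single node. We cover them together by permitting any such restriction. Write $pred(v)$ for the direct predecessors of $v$.

**Definition 1 (local networks)** *A $b$-local network consists of a directed acyclic graph, a partition of its nodes into blocks of size at most $b$, and an arbitrary set of admissible tuples for each block. A tuple supplies a table for $v$ given $pred(v)$, for each $v$ in the block. A model is a strictly positive distribution obtained by choosing one admissible tuple per block and multiplying the tables. "Local" means 1-local.*

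A local network is thus an extensively specified credal network [10], read without taking the convex hull of its joint distributions. A QPN with positive links and no synergy assertions is the local network that admits, at each $v$, all tables with $\Pr(v=1\mid pred(v))$ nondecreasing.

**Definition 2 (steps and width)** *A step from $G$ to $G'$ is truth-preserving if the nodes of $G'$ are among those of $G$, and the marginal of every model of $G$ is a model of $G'$. Its width is the size of a smallest set of nodes touching every directed link of $G$ that is missing from $G'$.*

Only positive distributions have to be preserved, so the lower bounds also apply to operators that are sound for all distributions.

Width is a lenient measure. Adding links is free, and so is recomputing the constraints and blocks everywhere. A reversal or a reduction has width at most one. So does removing a node with any number of successors, or moving one node to any place in the ordering. A macro that makes the structural changes of $w$ such operations has width at most $w$, however its constraints are computed.

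A query specifies a target $j$ and a conditioning set $K$. Following [14], a network is *direct* for the query if $pred(j)\subseteq K$ and no member of $K$ is a descendant of $j$.

**Definition 3 (derivations)** *A derivation is a finite sequence of truth-preserving steps that keeps the nodes of $K\cup\{j\}$ and ends in a direct network.*

Fix a variable of interest $x\in K$, and define

$$\Delta(G)=\inf_{P,\,k}\ \bigl[P(j=1\mid x=1,k)-P(j=1\mid x=0,k)\bigr],$$

where $P$ ranges over the models of $G$ and $k$ over assignments to $K-\{x\}$. The network entails the positive influence $S^+(x,j)$ in context $K-\{x\}$ iff $\Delta(G)\ge0$. At the other extreme, $\Delta(G)=-1$ means that it supports no nontrivial lower bound on the influence. A truth-preserving step cannot increase $\Delta$.

## 3 Example: Several Common Causes

The freedom granted by these definitions does buy something. Suppose roots $q_1,\dots,q_n$ each have positive links to $x$ and $j$, and let $K=\{x\}$. For $n\ge2$, reductions and reversals always return "?" for the influence of $x$ on $j$ [14, Proposition 7.10].

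Now add a link from $x$ to $j$, and introduce one new relation on the table of $j$:

$$\Pr(j=1\mid x=0,q)\ \le\ \Pr(j=1\mid x=1,q')\quad\text{whenever } q\le q'. \tag{1}$$

Here $q$ and $q'$ are assignments to the remaining roots, compared coordinatewise.

**Proposition 3.1** *In the common-cause network, relation (1) yields a derivation of $S^+(x,j)$ through local networks in which every step has width at most one.*

Proofs of this and the later results are in Appendix A. The roots are removed one at a time, and (1) survives each removal. A lower bound that holds for every language therefore needs more than common causes.

## 4 Two Monotone Networks

The extra ingredient is an observation $y_i$ of each cause $q_i$, placed downstream of $x$. In both networks below, all links are positive and no synergies are asserted.

The *fan* $F_n$ has the links

$$q_i\to x,\qquad q_i\to j,\qquad x\to e,\qquad e\to y_i,\qquad q_i\to y_i\qquad(1\le i\le n).$$

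Its conditioning set is $K=\{x,e,y_1,\dots,y_n\}$.

The *band* $B_n$ is a sparse counterpart. Begin with the list

$$q_1,\ z_1,\ z_2,\ q_2,\ z_3,\ z_4,\ \dots,\ q_n,\ z_{2n-1},\ z_{2n},$$

and link each node to the next two $z$-nodes on its right, as far as these exist. Put $j=z_{2n-1}$ and $x=z_{2n}$. Then add

$$x\to e_1\to\cdots\to e_n,\qquad e_i\to y_i,\qquad q_i\to y_i\qquad(1\le i\le n).$$

The conditioning set is $K=\{x,e_1,\dots,e_n,y_1,\dots,y_n\}$.

The band has $5n$ nodes, each with at most three direct predecessors and five neighbors. The sets

$$\{x,\ z_{2i-3},z_{2i-2},z_{2i-1},z_{2i},\ q_i,\ y_i,\ e_{i-1},e_i\},$$

with nonexistent nodes omitted, form a path decomposition of its moral graph. Its treewidth is therefore at most eight. Given numeric tables, any one posterior probability can be computed with $O(n)$ arithmetic operations.

**Proposition 4.1** *Both $F_n$ and $B_n$ entail $S^+(x,j)$ in context $K-\{x\}$.*

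Once the values of $K-\{x\}$ are fixed, each $y_i$ merely changes the prior of $q_i$. The conclusion then follows from Harris's correlation inequality [7].

## 5 The Width of Derivations

### 5.1 No Intermediate Networks

Answering the query requires getting rid of all $n$ links $q_i\to y_i$. The main result says that this cannot be done gradually.

**Theorem 5.1** *Let $G$ be a local network that contains $K\cup\{j\}$ and is obtained from $B_n$ by truth-preserving steps. If $\Delta(G)>-1$, then $G$ has either all $n$ links $q_i\to y_i$ or at most two of them.*

The mechanism is easiest to see in the fan. Suppose $x$ is a noisy disjunction of $q_1$ and $q_2$, and $y_2$ copies $q_2$. After $q_2$ is removed, the table of $y_2$ depends on both $x$ and $q_1$, because $q_1$ can explain away $x$ [15]. In the true distribution this interaction is canceled by the table of $x$. But a local network cannot record that the two tables belong together. It must also allow that table of $y_2$ alongside tables in which $x$ ignores the causes and $j$ copies $q_1$. In that combination, observing $y_2=1$ makes $x$ strong evidence against $j$. The proof finds such a combination in every partly transformed network, whatever the ordering of its nodes.

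The $n$ links share no endpoints, so the gap forces a wide step.

**Theorem 5.2** *Every derivation from $B_n$ through local networks either contains a step of width at least $n-2$ or ends with $\Delta=-1$.*

Hence no collection of truth-preserving operators of bounded width, over any local language, is complete for binary QPNs. This holds even for QPNs with bounded degree, bounded treewidth, and only positive links.

Two ideas in the proof are borrowed. Combining parts of two admissible objects is the rectangle argument of communication complexity [8]. Studying a derivation at an intermediate value of a progress measure is familiar from lower bounds on resolution width [1].

### 5.2 Coupled Tables

Since the loss comes from separating tables, one might constrain several tables jointly. Small blocks help only by an additive amount in the fan.

**Theorem 5.3** *Every derivation from $F_n$ through $b$-local networks either contains a step of width at least*

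$$n-9b+7=|K|-9b+5$$

*or ends with $\Delta=-1$.*

The blocks need not be connected in the graph, and they may be chosen afresh at every step.

### 5.3 Matching Bounds

The dependence on $|K|$ is of the right order for both width and block size.

**Proposition 5.4** *For any binary QPN and query $(j,K)$, all entailed influences of members of $K$ on $j$ can be derived in either of two ways:*

1. *through ordinary QPNs, with width at most $|K|+1$;*
2. *through $(|K|+1)$-local networks, with width at most one.*

These are existence statements, not efficient procedures. The first derivation simply writes down the answer in one step. By Theorem 5.3 with $b=1$, that is nearly the best possible in the worst case.

**Corollary 5.5** *For $\kappa\ge3$, let $w(\kappa)$ be the least width that suffices to derive, through local networks, every influence entailed by a binary QPN for a query with $|K|=\kappa$. Then*

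$$\kappa-4\le w(\kappa)\le\kappa+1.$$

### 5.4 Remaining Questions

The lower bounds concern methods that maintain one network, valid for the whole joint distribution of its surviving variables. They do not cover sign propagation [4], which leaves the graph unchanged. Nor do they cover methods that instantiate the conditioning variables, as the proof of Proposition 4.1 does. I do not know whether comparable bounds hold with a bounded number of auxiliary binary variables, with finite case splitting, or with overlapping blocks. For $b>1$, the bound is proved only for the fan, whose degree is unbounded.

## 6 Summary

A richer qualitative relation can repair particular failures of graphical inference, such as the one caused by several common causes. But no language of single-table constraints supports a complete truth-preserving calculus of bounded width on the original variables. Some sparse, entirely positive QPNs force a single step to reverse or delete linearly many disjoint links. Over all binary QPNs, the necessary width equals the number of conditioning variables, up to an additive constant.

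## A Proofs

In $F_n$ and $B_n$, call the members of $K-\{x\}$ *outer* nodes and all other nodes *core* nodes.

**Proposition 3.1** *In the common-cause network, relation (1) yields a derivation of $S^+(x,j)$ through local networks in which every step has width at most one.*

**Proof** Let $G_m$ have roots $q_1,\dots,q_m$, each linked to $x$ and $j$, and a link $x\to j$. It requires that $f(q)=\Pr(x=1\mid q)$ be nondecreasing and that the functions $g_i(q)=\Pr(j=1\mid x=i,q)$ satisfy (1). The step from the original network to $G_n$ is truth-preserving and has width zero.

Condition (1) holds iff $g_0\le h\le g_1$ for some nondecreasing $h$; for the forward direction, take $h(q)=\max_{q'\le q}g_0(q')$. Let $E$ denote averaging over $q_m$ with the other roots fixed. Two nondecreasing functions of one bit have nonnegative covariance, so

$$\frac{E[(1-f)g_0]}{E[1-f]}\le\frac{E[(1-f)h]}{E[1-f]}\le E[h]\le\frac{E[fh]}{E[f]}\le\frac{E[fg_1]}{E[f]}.$$

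The two outer expressions form the table of $j$ after $q_m$ is summed out. Both $E[h]$ and $E[f]$ are nondecreasing in the remaining roots. Thus the step from $G_m$ to $G_{m-1}$ is truth-preserving, and it has width one. Finally, $G_0$ is direct and asserts $S^+(x,j)$. □

**Proposition 4.1** *Both $F_n$ and $B_n$ entail $S^+(x,j)$ in context $K-\{x\}$.*

**Proof** Fix a model $P$ and values $k$ for the outer nodes. Multiply the prior of each $q_i$ by the likelihood of the observed $y_i$, and normalize. Together with the original tables of the other core nodes, these priors define a distribution $\tilde P$ on the core. Apart from constants, the only remaining factor of $P(\,\cdot\,,k)$ is the table of $e$ or $e_1$, which depends on $x$ alone. Hence $P(j\mid x,k)=\tilde P(j\mid x)$.

Under $\tilde P$ the roots are independent. Generate each other core node $v$ as the indicator of

$$U_v\ge1-P(v=1\mid pred(v)),$$

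using independent uniform variables $U_v$. Then $x$ and $j$ are nondecreasing functions of independent variables. Harris's inequality states that bounded nondecreasing functions of finitely many independent real variables have nonnegative covariance [5, 7]. For binary $x$ and $j$, this is the required inequality. □

### Conventions for the lower bounds

Let $N$ be $F_n$ or $B_n$. Let $G$ be a $b$-local network that contains $K\cup\{j\}$ and is obtained from $N$ by truth-preserving steps. Fix a topological order of $G$. The word "precedes" always refers to this order, and $W_v$ is the set of nodes preceding $v$. Paths always lie in the original network $N$, and may pass through nodes absent from $G$.

Every model $P$ of $N$ marginalizes to a model of $G$. By positivity, the table it uses at $v$ is $P(v\mid W_v)$. So for any models $P,Q$ of $N$ and any block $D$ of $G$, the following is a model of $G$:

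$$R=\prod_{v\in D}P(v\mid W_v)\ \prod_{v\notin D}Q(v\mid W_v). \tag{2}$$

A *scheme* is a choice of nondecreasing tables for $N$ in which the entries 0 and 1 are allowed. Nodes not mentioned in the description of a scheme are *coins*: they ignore their predecessors and equal 1 with probability $1/2$. To *soften* a scheme, replace every entry $\theta$ by $(1-\eta)\theta+\eta/2$, where $0<\eta<1$. This leaves coins unchanged and gives a model of $N$, which converges to the scheme as $\eta\to0$.

Index $i$ is *retained* if $G$ has the link $q_i\to y_i$. Put $t_i=q_i$ if $i$ is retained, and $t_i=y_i$ otherwise.

**Lemma A.1** *Neither $q_i$ nor $y_i$ precedes $t_i$. If $G$ is direct, no index is retained.*

**Proof** Soften the scheme in which $y_i$ copies $q_i$. These two nodes are dependent given any set of other nodes. So if $q_i$ precedes $y_i$, it must be a direct predecessor of $y_i$ in $G$. This gives the first claim.

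Suppose $G$ is direct and $i$ is retained. Since $y_i$ is not a descendant of $j$, neither is $q_i$. Thus $j$ is independent of $q_i$ given $K$ in every model of $G$. Now soften the scheme that copies $q_i$ along a directed path to $j$. This path avoids $K$, so $q_i$ and $j$ are correlated and jointly independent of $K$, a contradiction. □

The next lemma gives conditions under which (2) destroys the conclusion. Given a set $W$, call a directed path *clear* if none of its interior nodes is in $W$.

**Lemma A.2** *Fix an index $d$. Write $t=t_d$ and $W=W_t$, and let $D$ be the block of $t$. Then $\Delta(G)=-1$ if there are distinct core nodes $\alpha,\beta\in W$ satisfying the following conditions.*

*(a) There are node-disjoint directed paths from $\alpha$ and $\beta$, one ending at $x$ and the other at $j$. Either pairing is allowed, as are paths of length zero.*

*(b) One of these configurations occurs:*

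- *I: there are clear paths from $\alpha$ and $q_d$ to $\beta$;*
- *II: there are clear paths from $\alpha$, $\beta$, and $q_d$ to an outer node $s\in W$;*
- *III: $t=y_d$, and there are clear paths from $\alpha$ and $\beta$ to $y_d$.*

*(c) No node of $D-\{q_d,y_d\}$ lies on the paths chosen in (a) and (b).*

**Proof** Fix $0<\varepsilon<1/4$. We construct two schemes and combine them.

**the scheme $P$:** Call the common endpoint of the paths in (b) the *terminal*, and their starting nodes the *sources*. No source is an interior node, because $q_d$ is a root and the other sources belong to $W$. The sources are coins. Each interior node is the disjunction of its immediate predecessors on these paths. The terminal takes the corresponding disjunction and flips it with probability $\varepsilon$. In configurations I and II, $y_d$ lies on none of the paths, and we let it copy $q_d$. All these tables are nondecreasing.

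The terminal is therefore the disjunction of the sources, flipped with probability $\varepsilon$. Every node of $W$ other than the terminal is a coin. In particular, every assignment to $W$ has positive probability.

Set the outer nodes of $W$ to 1. For the value $\tau$ shown below, $P(t=\tau\mid W)$ is a function $h(\alpha,\beta)$:

| configuration | $\tau$ | $h(0,0)$ | $h(0,1)$ | $h(1,0)$ | $h(1,1)$ |
|---|---|---|---|---|---|
| I | 1 | $\varepsilon$ | $1-\varepsilon$ | $1/2$ | $1/2$ |
| II | 0 | $\varepsilon$ | $1/2$ | $1/2$ | $1/2$ |
| III | 1 | $\varepsilon$ | $1-\varepsilon$ | $1-\varepsilon$ | $1-\varepsilon$ |

For the first two rows, note that the terminal is a noisy copy of $q_d$ when the other sources are all 0, and otherwise says nothing about $q_d$. The third row is the definition of the terminal.

**the scheme $Q$:** Along each path in (a), every node after the first copies the previous one. The first node of the path to $x$ is a coin. The first node of the path to $j$ ignores its predecessors and equals 1 with probability $p=\sqrt\varepsilon$. Finally, $y_d$ copies $q_d$.

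These paths contain no outer node. They also avoid $q_d$, which is a root outside $W$. Under $Q$, then, $x$ and $j$ are independent, and $(x,j)$ equals either $(\alpha,\beta)$ or $(\beta,\alpha)$, according to the pairing.

**the combination:** Soften the schemes to $P_\eta$ and $Q_\eta$, and form $R_\eta$ by (2). Let $U$ consist of the nodes of $G$ other than $q_d$ and $y_d$.

Under $Q_\eta$, the pair $(q_d,y_d)$ is independent of $U$. By (c), every node of $D\cap U$ is a coin independent of all other nodes in both schemes, so its factor is $1/2$ in both. The factors of (2) belonging to $U$ thus multiply to $Q_\eta(U)$.

The factor of $t$ is $P_\eta(t\mid W)$. If $t=y_d$, the factor of $q_d$, when present, sums to one over $q_d$. If $t=q_d$, we are in configuration I or II, and the factor of $y_d$ is a softened copy of $q_d$ in both schemes. Since all assignments to $W$ have positive probability under $P$, in either case

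$$\lim_{\eta\to0}R_\eta(U=u,\ y_d=\tau)=Q(u)\,P(t=\tau\mid W=u_W).$$

Let $k$ assign $\tau$ to $y_d$ and 1 to the other outer nodes. Those other nodes are independent coins under $Q$, so

$$\lim_{\eta\to0}R_\eta(x,j,k)\ \propto\ Q(x)\,Q(j)\,\tilde h(x,j),$$

where $\tilde h$ is $h$ or its transpose. In all cases $\tilde h(0,0)=\varepsilon$, and the other three values lie in $[1/2,1]$.

Given $x=0$ and $k$, the limiting odds of $j=1$ are at least $p/(2\varepsilon)=1/(2\sqrt\varepsilon)$. Given $x=1$ and $k$, they are at most $2p/(1-p)\le4\sqrt\varepsilon$. Every $R_\eta$ is a model of $G$. Letting $\eta\to0$ and then $\varepsilon\to0$ gives $\Delta(G)=-1$. □

**Lemma A.3** *In $B_n$:*

1. *Any two distinct core nodes satisfy condition (a).*
2. *Suppose a core node $u$ lies to the left of $z_l$ in the defining list, and at most one $z$-node strictly between them belongs to $W$. Then there is a clear path from $u$ to $z_l$.*

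**Proof** For part 1, place tokens on the two nodes. Until they occupy $j$ and $x$, the left token has two successors among the $z$-nodes. Move it to one that is unoccupied. Every previously vacated node is to the left of both tokens, so their paths never meet. The tokens move only rightward, so the process ends.

For part 2, visit in turn all the $z$-nodes between $u$ and $z_l$ that are outside $W$. Each move skips at most one $z$-node, and so follows a link. □

**Lemma A.4** *Let $N=B_n$ and $b=1$. Suppose at least two core nodes precede $t_d$, and either $t_d=y_d$ or some outer node precedes $t_d$. Then $\Delta(G)=-1$.*

**Proof** We apply Lemma A.2. Condition (a) follows from Lemma A.3, and (c) holds because $D=\{t_d\}$. For (b), let $u_1,\dots,u_r$ be the core nodes of $W=W_{t_d}$, taken from left to right in the defining list. Here $r\ge2$.

**case 1:** Some $u_i$ with $i\ge2$ is a $z$-node to the right of $q_d$. Take the least such $i$, and put $\alpha=u_{i-1}$ and $\beta=u_i$. No member of $W$ lies between $\alpha$ and $\beta$. The only $z$-node of $W$ that can lie between $q_d$ and $\beta$ is $u_1$. Lemma A.3 gives configuration I.

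**case 2:** There is no such $u_i$. Then $x\notin W$, since otherwise $u_r=x$ would qualify. Put $\alpha=u_{r-1}$ and $\beta=u_r$. Each of $\alpha$, $\beta$, and $q_d$ has at most one $z$-node of $W$ on its right, and therefore has a clear path to $x$.

If $W$ contains an outer node, follow a directed path from $x$ to that node, stopping at the first member $s$ of $W$. Appending this path gives configuration II. Otherwise $t_d=y_d$, and appending $x\to e_1\to\cdots\to e_d\to y_d$ gives configuration III. □

**Theorem 5.1** *Let $G$ be a local network that contains $K\cup\{j\}$ and is obtained from $B_n$ by truth-preserving steps. If $\Delta(G)>-1$, then $G$ has either all $n$ links $q_i\to y_i$ or at most two of them.*

**Proof** Suppose some index $c$ is not retained, while at least three are. Since $t_c=y_c$ and $\Delta(G)>-1$, Lemma A.4 shows that at most one core node precedes $y_c$.

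Among the retained indices, choose $d$ with $q_d$ last in the order. At least two core nodes precede $t_d=q_d$, so $q_d$ cannot precede $y_c$. The outer node $y_c$ therefore precedes $t_d$. Lemma A.4 now gives $\Delta(G)=-1$, a contradiction. □

**Theorem 5.2** *Every derivation from $B_n$ through local networks either contains a step of width at least $n-2$ or ends with $\Delta=-1$.*

**Proof** If the last network has $\Delta>-1$, so does every earlier one. The number of retained indices starts at $n$ and, by Lemma A.1, ends at zero. By Theorem 5.1, the first step that lowers it leaves at most two. That step destroys at least $n-2$ links with no common endpoints, and covering them takes at least $n-2$ nodes. □

**Theorem 5.3** *Every derivation from $F_n$ through $b$-local networks either contains a step of width at least $n-9b+7$ or ends with $\Delta=-1$.*

**Proof** Assume that $n-9b+7>0$ and that the derivation ends with $\Delta>-1$. Let $G$ be any of its networks, so that $\Delta(G)>-1$. Let $s_0$ be the first outer node in the order of $G$, and call $x$, $j$, $e$, and $s_0$ *special*.

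Call an index $d$ *free* if the block of $t_d$ contains no special node, except possibly $t_d$ itself. Each special node shares its block with at most $b-1$ other nodes. Hence at most $4(b-1)$ indices are not free.

**claim:** If $d$ is free, and either $t_d=y_d$ or an outer node precedes $t_d$, then at most $b$ of the $q$-nodes precede $t_d$.

Otherwise, $W=W_{t_d}$ contains two nodes $q_a,q_{a'}$ outside the block of $t_d$. We check the conditions of Lemma A.2.

If $x\in W$, take $\alpha=q_a$ and $\beta=x$. The link $q_a\to j$ and the trivial path at $x$ give (a). The links $q_a\to x$ and $q_d\to x$ give configuration I.

If $x\notin W$, take $\alpha=q_a$ and $\beta=q_{a'}$. The links $q_a\to x$ and $q_{a'}\to j$ give (a). For (b), use paths through $x\to e$:

- If $e\in W$, they give configuration II with $s=e$.
- If $e\notin W$ but $W$ contains an outer node, then $s_0\in W$ is a $y$-node. They give configuration II with $s=s_0$.
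- If $W$ contains no outer node, then $t_d=y_d$, and they give configuration III.

Apart from $q_d$ and $y_d$, every node on these paths is $q_a$, $q_{a'}$, or special. So (c) holds, and $\Delta(G)=-1$. This contradiction proves the claim.

**the gap:** Suppose more than $4(b-1)$ indices are not retained, while at least $5b-2$ are retained. Then some free index $c$ is not retained. By the claim, at most $b$ of the $q$-nodes precede $y_c$.

At least $b+2$ retained indices are free. Among them, choose $d$ with $q_d$ last. At least $b+1$ of the $q$-nodes precede $t_d=q_d$, so $y_c$ must precede it too. This contradicts the claim.

Every network in the derivation therefore retains either at least $n-4(b-1)$ indices or at most $5b-3$. The first network retains $n$, and the last retains none. Some step crosses the gap, and it destroys at least

$$n-4(b-1)-(5b-3)=n-9b+7$$

links with no common endpoints. □

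**Proposition 5.4** *For any binary QPN and query $(j,K)$, all entailed influences of members of $K$ on $j$ can be derived (1) through ordinary QPNs with width at most $|K|+1$, and (2) through $(|K|+1)$-local networks with width at most one.*

**Proof** For (1), list $K$ first, then $j$, then the other nodes in their original topological order. Take the complete directed acyclic graph in this order. Give each link into $j$ the strongest sign entailed for the query, omitting the link if that sign is zero. Label all other links "?". By the chain rule, the step to this network is truth-preserving. The network is direct, and every destroyed link touches $K\cup\{j\}$.

For (2), make $K\cup\{j\}$ one block, and leave the other nodes as singleton blocks. Repeatedly take the last node outside the large block in a topological order. Remove it by reversing its outgoing links and deleting it [13]. This is a step of width at most one.

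All successors of the removed node lie in the large block, so only that block's tables change. Admit exactly the tuples that arise numerically from an admissible positive tuple for the block and an admissible positive table for the removed node. The new models are then exactly the marginals of the old ones. When only the large block remains, move $j$ to the end and refactor each model in the new order. This also has width at most one, and loses nothing. □

Corollary 5.5 follows from part (1) and from Theorem 5.3 with $b=1$ and $n=\kappa-2$, the influence in question being entailed by Proposition 4.1.

## References

[1] Eli Ben-Sasson and Avi Wigderson. Short proofs are narrow—resolution made simple. *Journal of the ACM*, 48:149–169, 2001.

[2] Jack Storror Carter. A note on incorrect inferences in non-binary qualitative probabilistic networks. arXiv:2208.09344.

[3] Cassio P. de Campos and Fabio G. Cozman. Belief updating and learning in semi-qualitative probabilistic networks. In *Proceedings of the Conference on Uncertainty in Artificial Intelligence*, pages 153–160, 2005.

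[4] Marek J. Druzdzel and Max Henrion. Efficient reasoning in qualitative probabilistic networks. In *Proceedings of the Eleventh National Conference on Artificial Intelligence*, pages 548–553, 1993.

[5] J. D. Esary, F. Proschan, and D. W. Walkup. Association of random variables, with applications. *Annals of Mathematical Statistics*, 38:1466–1474, 1967.

[6] K. W. Fertig and J. S. Breese. Interval influence diagrams. In *Proceedings of the Workshop on Uncertainty in Artificial Intelligence*, pages 102–111, 1989.

[7] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20, 1960.

[8] Eyal Kushilevitz and Noam Nisan. *Communication Complexity*. Cambridge University Press, 1997.

[9] Johan Kwisthout and Gerard Tel. Complexity results for enhanced qualitative probabilistic networks. Technical Report UU-CS-2006-058, Utrecht University, 2006.

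[10] Denis D. Mauá and Fabio G. Cozman. Thirty years of credal networks: Specification, algorithms and complexity. *International Journal of Approximate Reasoning*, 126:133–157, 2020.

[11] Silja Renooij and Linda C. van der Gaag. Enhanced qualitative probabilistic networks for resolving trade-offs. *Artificial Intelligence*, 172:1470–1494, 2008.

[12] Silja Renooij, Linda C. van der Gaag, and Simon Parsons. Context-specific sign-propagation in qualitative probabilistic networks. *Artificial Intelligence*, 140:207–230, 2002.

[13] Ross D. Shachter. Evaluating influence diagrams. *Operations Research*, 34:871–882, 1986.

[14] Michael P. Wellman. Graphical inference in qualitative probabilistic networks. *Networks*, 20:687–701, 1990. Extended version: Technical Report WRDC-TR-90-6002.

[15] Michael P. Wellman and Max Henrion. Explaining "explaining away". *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 15:287–292, 1993.
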